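\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}[1]{\mathbb{I}\{#1\}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tcv}{\textsc{TreeCV}\xspace}
\newcommand{\bcv}{\textsc{BranchCV}\xspace}

\title{Near-Optimal Cross-Validation for\\ Any Randomized Training Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross-validation (CV) of an incremental learner is known to be cheap if the learner makes one pass over the data and we may choose the order. We determine, up to logarithmic factors, the number of model updates needed to cross-validate an arbitrary randomized training procedure without changing it. The procedure may make several passes, select data adaptively or add noise, and need not be convex or stable. If $P_i(w)$ is the probability that the run of fold $i$ starts with the random choices $w$, the answer is $\Lambda=\sum_w\max_iP_i(w)$. Every black-box method needs $\Omega(\Lambda)$ updates. A single recursive algorithm, which does not know $\Lambda$, produces all $k$ models with $O(\Lambda\log^2k)$ expected updates and polynomially small error in total variation. The factor $\log^2k$ is optimal. For leave-one-out CV, a fixed number of passes with replacement has constant overhead, two passes with reshuffling have linear overhead, and sufficiently noisy gradient methods have subpolynomial overhead. The same algorithm gives a polynomial-time $O(\log^2k)$-approximation for the group Steiner problem on arbitrary trees.
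\end{abstract}

\section{Introduction}
\label{sec:intro}

The training runs behind a $k$-fold cross-validation estimate share most of their data, and one would like them to share most of their work as well. Joulani, Gy\"orgy and Szepesv\'ari~\cite{JGS} showed how to achieve this for incremental learners. Their algorithm, \tcv, arranges the folds in a binary tree and uses $O(\log k)$ times the updates of one run. This makes leave-one-out CV (LOOCV), where $k$ is the sample size $n$, affordable on large datasets.

The saving comes with two restrictions. First, \tcv dictates the order of the data. It therefore evaluates a modified training procedure, which is related to the original one through a stability assumption. Second, it covers only one pass, and its authors leave multi-pass training open. Training in practice revisits the data, often selects examples by looking at the current model, and sometimes adds noise. How much work can the folds share then?

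We answer this question for every randomized training schedule. Section~\ref{sec:problem} describes a schedule by the laws $P_1,\ldots,P_k$ of the random choices made in the $k$ runs, and attaches to it the number $\Lambda=\sum_w\max_iP_i(w)$, the sum being over all partial runs. Section~\ref{sec:alg} presents \bcv, an algorithm that grows a suitable tree while it trains. In Section~\ref{sec:accuracy} we prove that each model it returns has the law that separate retraining would give, up to a summed total variation error $\delta$. Section~\ref{sec:complexity} shows that it makes $O(\Lambda\log k\log(k/\delta))$ expected updates and, like \tcv, needs to store only $O(\log k)$ models. We also prove there that every black-box method needs $\Omega(\Lambda)$ updates on \emph{every} schedule, and $\Omega(\Lambda\log^2k)$ on some. Section~\ref{sec:applications} evaluates $\Lambda$ for the schedules of Table~\ref{tab:main}, settles multi-pass LOOCV with symmetric sampling within a factor of two, and derives the consequence for Steiner trees.

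\subsection{Related Work}

Most fast CV methods use the structure of a model. Izbicki~\cite{Izb} assumes that trained models can be merged. Approximate leave-one-out methods use derivatives of a regularized objective or of the training iterations~\cite{RM,LRB,NLC,Bel}. They need analytic or distributional assumptions, and for this reason our black-box lower bounds do not apply to them.

Closer to our setting are methods that reuse a random run for several folds. Out-of-bag estimation~\cite{Bre} tests a model on the points it happened to miss, and importance sampling reweights posterior draws~\cite{GDC}. These reuse complete runs, so they save nothing when a complete run identifies its fold, as it does for a single pass. In machine unlearning, Ullah et al.~\cite{UMRRA} and Ullah and Arora~\cite{UA} couple the run on the full data with the run that omits one point. Applied to CV, this retrains each fold separately once its coupling fails.

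The quantity $\sum_w\max_iP_i(w)$, over strings of one length, is the Shtarkov sum~\cite{Sht}, and its logarithm is the maximal leakage~\cite{IWK}. For a single random choice, its connection with couplings that use few distinct values is studied by Makur and Singh~\cite{MS}, and shared rejection sampling as in Kleinberg and Tardos~\cite{KT} attains it within $O(\log k)$. Our problem is to attain it at all lengths at once, while learning the $P_i$ only along the runs that we pay for.

Mathematically, the closest work is the rounding algorithm of Garg, Konjevod and Ravi~\cite{GKR} for the group Steiner problem on trees. It loses a factor $O(\log m\log k)$, where $m$ is the size of the largest group. Here $m$ would be the number of possible runs, so that $\log m$ is as large as the training time. We remove the dependence on $m$ and also control the law of each selected path.

Several of our tools are borrowed. The branching rule is a variant of the RESTART splitting method of rare-event simulation~\cite{VA,DD}, which we drive by the largest likelihood ratio against the mixture of the folds. One step of its analysis is Khas'minskii's moment argument~\cite{Kha}. The hard instance of Theorem~\ref{thm:gap}, and the plan of its analysis, are due to Halperin et al.~\cite{HKKSW}.

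\section{Problem Definition}
\label{sec:problem}

A dataset $\{z_1,\ldots,z_n\}$ is divided into chunks $Z_1,\ldots,Z_k$, $k\ge2$. The data are fixed and arbitrary. All probabilities refer to the randomness of the algorithms.

Training takes $T$ steps. Each step draws a \emph{symbol} from a countable set $\A$ and applies a deterministic \emph{update} to the learner's state. The symbol holds all the randomness of the step, for example a data index, a dropout mask or a noisy gradient. Thus a \emph{prefix} $w\in\A^t$ determines a state $f_w$. A prefix $x$ of length $T$ is a \emph{run}, and $x_t$ denotes its prefix of length $t$. The held-out chunk affects training only through the law of the symbols: in fold $i$, symbol $a$ follows $w$ with probability $P_i(a\mid w)$. These laws form the \emph{schedule}, and $P_i(w)$ denotes the resulting probability of the prefix $w$.

We measure cost by the number of updates. An update computes $f_{wa}$ from $f_w$, together with whatever defines the $k$ laws $P_i(\cdot\mid wa)$, such as sampling priorities or the gradients of the next minibatch. These laws can then be sampled and evaluated. States may be copied.

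Let $s_i(x)\in[0,1]$ be the mean loss of $f_x$ on $Z_i$. Standard CV draws $X^i\sim P_i$ for each $i$ and averages the scores $R_i=s_i(X^i)$, at a cost of $kT$ updates. We want the same models for less.

\begin{definition}[Faithfulness]
A method is $\delta$-faithful if for each fold $i$ it computes a run $\hat X^i$, or declares failure, and the total variation distances between the law of $\hat X^i$ and $P_i$ sum to at most $\delta$.
\end{definition}

Giving score zero to a failure, the resulting CV estimate has bias at most $\delta/k$. As in \tcv, or when one random seed is used for all folds, the $k$ runs may be dependent. The quantity that governs the cost is
\[
\Lambda=\sum_{t=1}^T\Lambda_t,\qquad \Lambda_t=\sum_{w\in\A^t}\max_iP_i(w)\in[1,k].
\]
Note that $\Lambda_t/k$ is the best probability of guessing a uniformly chosen fold from the first $t$ steps of its run.

\begin{table}[t]
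\centering
\begin{tabular}{ll}
\toprule
Schedule & $\Lambda$\\
\midrule
One pass, random order & $nH_{n-1}$\\
$p$ passes, with replacement & $\sim n(e^p-1)$ for fixed $p$\\
$p$ passes, reshuffled & $nH_{n-1}+(p-1)n(n-1)$\\
One pass, adaptive priorities in $[1,\gamma]$ & $\le\frac{\gamma}{\gamma-1}n^{2-1/\gamma}$\\
$p$ passes, gradient noise $\sigma$ & $\le T\exp(\sqrt{2p\ln n}/\sigma)$\\
\bottomrule
\end{tabular}
\caption{Values of $\Lambda$ for LOOCV. Here $H_m$ is the $m$th harmonic number.}
\label{tab:main}
\end{table}

\section{Branching Cross-Validation}
\label{sec:alg}

The idea is to train as if the held-out fold were random and unknown. As a run begins to reveal its fold, it becomes useful to fewer folds, and we branch to make up for this. Let
\[
Q(w)=\frac1k\sum_iP_i(w),\qquad L_i(w)=\frac{P_i(w)}{Q(w)},
\]
where only prefixes with $Q(w)>0$ are considered. Starting from $L_i(\emptyset)=1$, both can be followed during training:
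\[
Q(a\mid w)=\frac1k\sum_iL_i(w)P_i(a\mid w),\qquad
L_i(wa)=L_i(w)\frac{P_i(a\mid w)}{Q(a\mid w)}.
\]
Let $\rho(w)$ be the least power of two that is at least $\max_iL_i(w)$, and let $h=\lceil\log_2k\rceil$. The $L_i(w)$ average to one, so
\begin{equation}
\label{eq:rho}
\rho(\emptyset)=1,\qquad \rho(w)\in\{1,2,4,\ldots,2^h\},\qquad \rho(w)Q(w)\le2\max_iP_i(w).
\end{equation}

The recursive procedure in Algorithm~\ref{alg:explore} receives a prefix $w$ and an integer \emph{label} $0\le u<\rho(w)$. We refer to this as the call $(w,u)$. Each iteration of its loop is a \emph{trial}. The last trial has $v=u$. The others have $v\ge\rho(w)$ and are called \emph{side trials}. An \emph{exploration} is an execution of the call $(\emptyset,0)$.

\begin{algorithm}[t]
\caption{\textsc{Explore}$(w,u)$}
\label{alg:explore}
\begin{algorithmic}
\IF{$|w|=T$}
\STATE Report the run $w$, with weight $\alpha_i(w)=L_i(w)/\rho(w)\le1$ for fold $i$.
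\ELSE
\FOR{$v\in\{0,\ldots,2^h-1\}$ with $v\equiv u\pmod{\rho(w)}$, in decreasing order}
\STATE Draw $a\sim Q(\cdot\mid w)$ independently.
\STATE If $v<\rho(wa)$, compute $f_{wa}$ and call \textsc{Explore}$(wa,v)$.
\ENDFOR
\ENDIF
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} turns the weighted reports into one run per fold. It splits the total weight of an exploration into a bounded part, which is handled by rejection sampling, and an excess, which is sampled directly.

\begin{algorithm}[t]
\caption{\bcv$(\delta)$, for $0<\delta<1$}
\label{alg:main}
\begin{algorithmic}
\STATE Let $B=10h$ and $N=\lceil15h\ln(2k/\delta)\rceil$. Perform $2N$ independent explorations.
\FOR{each fold $i$}
\STATE Let $W_j$ be the total weight for fold $i$ in exploration $j$. If $W_j>0$, draw a candidate $C_j$ from its reports, in proportion to their weights.
\STATE \emph{Stage 1.} Draw $U$ uniformly from $[0,N)$. Select $C_j$ for the first $j\le N$ with $\sum_{l\le j}(W_l-B)_+>U$, if there is one.
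\STATE \emph{Stage 2.} Otherwise, for $j=N+1,\ldots,2N$, accept $C_j$ with probability $\min(W_j,B)/B$. Select the first accepted candidate, or fail if there is none.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Accuracy of \bcv}
\label{sec:accuracy}

We first describe the ancestry of a call. Let $x$ be a prefix of length $m$ and let $0\le y<\rho(x)$. The call $(x,y)$ can only be reached through the chain of calls $(x_t,y_t)$, where $y_m=y$ and $y_t=y_{t+1}\bmod\rho(x_t)$. Since the moduli are powers of two,
\begin{equation}
\label{eq:chain}
y_t=y\bmod\min_{t\le r\le m}\rho(x_r).
\end{equation}
Given the call $(x_t,y_t)$, the next call of the chain is made exactly when trial $y_{t+1}$ draws the next symbol of $x$. Hence $(x,y)$ is reached from $(x_t,y_t)$ with probability $Q(x)/Q(x_t)$. As $y_0=0$, we obtain the following.

\begin{lemma}
\label{lem:mean}
An exploration makes each call $(w,u)$, $0\le u<\rho(w)$, at most once, and does so with probability $Q(w)$. In particular, the expected total weight that it gives to a run $x$ for fold $i$ is $\rho(x)Q(x)\alpha_i(x)=P_i(x)$.
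\end{lemma}

The total weight for a fold therefore has mean one. The difficulty is to bound its fluctuations independently of $T$, although $\rho$ may rise and fall many times along a run. What helps is that a side trial at $w$ reports a run only if $\rho$ never returns to $\rho(w)$ or below. Any run has at most $h$ such last visits.

\begin{lemma}
\label{lem:mgf}
Let $W$ be the total weight for fold $i$ in one exploration, and let $\theta=1/(5h)$. Then $\E e^{\theta W}\le1+2\theta$.
\end{lemma}

\begin{proof}
\emph{Step 1: last visits.} Let $X\sim P_i$, with expectation $\E_i$. For $0\le t<T$, let $G_t$ be the event that $\rho(X_r)>\rho(X_t)$ for all $t<r\le T$. The values of $\rho$ at the times $t$ for which $G_t$ occurs, followed by its value at time $T$, increase strictly. By \eqref{eq:rho}, at most $h$ of these events occur. For $|w|=t$, put $q(w)=P_i(G_t\mid X_t=w)$, with $q(w)=0$ if $P_i(w)=0$. We claim that
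\begin{align}
\E_i\exp\Big(2\theta\sum_{0\le r<T}q(X_r)\Big)&\le\frac53,\label{eq:k1}\\
\E_i\Big[\I{G_t}\exp\Big(2\theta\sum_{t<r<T}q(X_r)\Big)\Bigm|X_t=w\Big]&\le\frac53\,q(w)\quad\text{if }P_i(w)>0.\label{eq:k2}
\end{align}

Let $P'$ be any law of $X$, and put $q'_r=P'(G_r\mid X_r)$. Then $\E'[\sum_{r\ge s}q'_r\mid X_s]\le h$ for every $s$. Conditioning successively on $X_{r_{m-1}},\ldots,X_{r_1}$ gives
\[
\E'\Big(\sum_rq'_r\Big)^m\le m!\;\E'\!\!\sum_{r_1\le\cdots\le r_m}\!\!q'_{r_1}\cdots q'_{r_m}\le m!\,h^m .
\]
Thus $\E'\exp(2\theta\sum_rq'_r)\le1/(1-2\theta h)=5/3$. The choice $P'=P_i$ proves \eqref{eq:k1}.

For \eqref{eq:k2} we may assume $q(w)>0$ and take $P'=P_i(\cdot\mid X_t=w,G_t)$. Let $w'$ have length $r$, where $t<r<T$, and let $P'(w')>0$. Along $w'$, the values of $\rho$ after time $t$ exceed $\rho(w)$. So, given $X_r=w'$, the event $G_r$ implies $G_t$, and
\[
P'(G_r\mid X_r=w')=\frac{q(w')}{P_i(G_t\mid X_r=w')}\ge q(w').
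\]
Hence $\E'\exp(2\theta\sum_{t<r<T}q(X_r))\le5/3$, which is \eqref{eq:k2}.

\emph{Step 2: side trials.} Let $V(w,v)$ be the total weight for fold $i$ reported during a trial $v$ started at $w$. For $|w|<T$ and $0\le u<\rho(w)$, define
\[
\Phi(w,u)=\sum_{v\text{ a side trial of }(w,u)}\big(\E e^{\theta V(w,v)}-1\big).
\]
The trials are independent, so the total weight $V'$ of any fixed set of side trials of $(w,u)$ satisfies $\E e^{\theta V'}\le e^{\Phi(w,u)}$. We prove by backward induction on $t=|w|$ that
\begin{equation}
\label{eq:phi}
\Phi(w,u)\le2\theta q(w).
\end{equation}

List the reports of a side trial $v$ in the order in which they are made. Telescoping gives
\begin{equation}
\label{eq:telescope}
e^{\theta V(w,v)}-1=\sum_{\text{reports }(x,y)}\big(e^{\theta\alpha_i(x)}-1\big)\,e^{\theta S(x,y)},
\end{equation}
where $S(x,y)$ is the weight reported during this trial before $(x,y)$. That weight comes from the trials which precede the chain of $(x,y)$ in the calls $(x_r,y_r)$, $t<r<T$. None of them is the last trial of its call, so all are side trials. The event that $(x,y)$ is reached depends only on the draws of the chain itself. Conditionally on it, these side trials are independent and keep their original laws. By the induction hypothesis,
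\[
\E\big[e^{\theta S(x,y)}\bigm|(x,y)\text{ is reached}\big]\le\exp\Big(2\theta\sum_{t<r<T}q(x_r)\Big).
\]
For $t=T-1$ both sides equal one, which starts the induction.

Next, fix a run $x$ extending $w$. If the chain of $(x,y)$ uses a side trial of $(w,u)$, then $y_{t+1}\ge\rho(w)$. By \eqref{eq:chain}, this forces $\min_{r>t}\rho(x_r)>\rho(w)$, that is, $x\in G_t$. It also forces $y\equiv u\pmod{\rho(w)}$. So there are at most $\I{x\in G_t}\rho(x)/\rho(w)$ such labels $y$, each reached with probability $Q(x)/Q(w)$. Since $\theta\le1/5$, we have $e^{\theta\alpha}-1\le\frac65\theta\alpha$ for $\alpha\in[0,1]$. Summing the expectations of \eqref{eq:telescope} over the side trials,
\[
\Phi(w,u)\le\frac65\theta\sum_{x:\,x_t=w}\frac{Q(x)}{Q(w)}\,\frac{L_i(x)}{\rho(w)}\,\I{x\in G_t}\exp\Big(2\theta\sum_{t<r<T}q(x_r)\Big).
\]
If $P_i(w)=0$, the right side vanishes. Otherwise $Q(x)L_i(x)/Q(w)=L_i(w)P_i(x)/P_i(w)$ and $L_i(w)\le\rho(w)$, so \eqref{eq:k2} bounds it by $\frac65\theta\cdot\frac53q(w)$. This proves \eqref{eq:phi}.

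\emph{Step 3: the whole exploration.} Apply the same telescoping to all the reports. Lemma~\ref{lem:mean}, \eqref{eq:phi} and \eqref{eq:k1} give
\[
\E e^{\theta W}-1\le\frac65\theta\sum_xP_i(x)\exp\Big(2\theta\sum_{0\le r<T}q(x_r)\Big)\le2\theta.\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:faithful}
For every schedule, \bcv$(\delta)$ is $\delta$-faithful.
\end{theorem}

\begin{proof}
Fix a fold $i$, write $Y_j=(W_j-B)_+$, and define
\[
\nu^+(x)=\E[Y_1\I{C_1=x}],\qquad\nu^-(x)=\E[\min(W_1,B)\I{C_1=x}].
\]
By Lemma~\ref{lem:mean}, $\nu^++\nu^-=P_i$. Since $\theta B=2$, Lemma~\ref{lem:mgf} gives
\[
\E e^{\theta Y_1}-1=e^{-2}\,\E\big(e^{\theta W_1}-e^2\big)_+\le e^{-2}\big(\E e^{\theta W_1}-1\big)\le\theta/3 .
\]
In particular, the mass $\eta=\E Y_1$ of $\nu^+$ is at most $1/3$.

Given the weights and candidates, Stage 1 selects index $j$ with probability at most $Y_j/N$. So it selects $x$ with some probability $\nu(x)\le\nu^+(x)$. The total mass of $\nu$ is $\E\min(\sum_{j\le N}Y_j,N)/N=\eta-\varepsilon_1$, where
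\[
\varepsilon_1=\frac1N\,\E\Big(\sum_{j\le N}Y_j-N\Big)_+\le\frac{e^{-\theta N}}{\theta N}\big(\E e^{\theta Y_1}\big)^N\le e^{-2\theta N/3}.
\]
Stage 2 is entered with probability at least $1-\eta$ and uses independent explorations. Once entered, it selects $x$ with probability $(1-\varepsilon_2)\nu^-(x)/(1-\eta)$, where
\[
\varepsilon_2=\big(1-(1-\eta)/B\big)^N\le e^{-\theta N/3}.
\]
Both $P_i$ and the law of $\hat X^i$ therefore dominate $\nu+(1-\varepsilon_2)\nu^-$, whose mass is at least $1-\varepsilon_1-\varepsilon_2$. Their total variation distance is at most $2e^{-\theta N/3}\le\delta/k$.
\end{proof}

If only the expected scores are wanted, no selection is needed. The sum of $\alpha_i(x)s_i(x)$ over the reports of one exploration is exactly unbiased for $\E R_i$. Its variance is at most $\E W^2\le10h$, because $1+\theta+\theta^2\E W^2/2\le1+2\theta$. Averaging over $\lceil10h/\varepsilon^2\rceil$ explorations thus gives every $\E R_i$ with standard error at most $\varepsilon$.

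\section{Complexity Analysis}
\label{sec:complexity}

We now bound the resources used by \bcv, and then compare its cost with that of all other black-box methods.

\subsection{Memory Requirements}

The last trial of a call can overwrite the state, so only side trials need a copy. A side trial has $v\ge\rho(w)>u$, so its label has more binary digits than $u$. Side trials are therefore nested at most $h$ deep. An exploration holds $O(\log k)$ states at any time, each with its $k$ likelihood ratios.

The candidates can be drawn by reservoir sampling and stored as positions in the list of reports. To avoid storing their models, one can replay the explorations from their seeds and test each selected model when it reappears. This doubles the number of updates and tests each chunk at most once.

\subsection{Running Time}

\begin{theorem}
\label{thm:time}
In expectation, \bcv$(\delta)$ computes each prefix $w$ at most $4N\max_iP_i(w)$ times. Its expected number of updates is at most
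\[
4N\Lambda=O\big(\Lambda\log k\,\log(k/\delta)\big).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:mean} and \eqref{eq:rho}, each of the $2N$ explorations computes $w$ an expected $\rho(w)Q(w)\le2\max_iP_i(w)$ times. Sum over $w$.
\end{proof}

The bound holds prefix by prefix, so it also covers updates of unequal cost and, after padding with free steps, runs of unequal length. It also shows that some coupling of the $P_i$ with \emph{exact} marginals has $O(\Lambda\log^2k)$ distinct prefixes in expectation. Indeed, take $\delta=1/2$ and couple each $\hat X^i$ maximally with a draw from $P_i$. This adds at most $T/2\le\Lambda$ prefixes in expectation.

Apart from the updates, an exploration makes $2^h<2k$ expected trials per time step. Each takes one draw and $k$ probability evaluations, and does not call the learner. If $P_i(a\mid w)\le cQ(a\mid w)$ whenever $L_i(w)>0$, then trials with $v\ge2c\rho(w)$ cannot succeed and may be skipped. This leaves at most $\lceil2c\rceil$ trials per call.

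\subsection{Lower Bounds}

The lower bounds hold for a wider class than the faithful methods. A \emph{black-box method} may know the whole schedule in advance. It cannot inspect states, and it can read $s_i(x)$ only after computing $f_x$. It returns any numbers $\hat R_1,\ldots,\hat R_k\in[0,1]$. We say that it has \emph{total bias} at most $\delta$ if there are $\varepsilon_i$, with $\sum_i\varepsilon_i\le\delta$, such that $|\E\hat R_i-\E R_i|\le\varepsilon_i$ for all score functions $s_1,\ldots,s_k:\A^T\to[0,1]$. All such functions must be allowed, since an unknown learner may record its history. By Theorem~\ref{thm:faithful}, \bcv$(\delta)$ is a method of this kind.

\begin{theorem}
\label{thm:lower}
For every schedule and all score functions, a black-box method with total bias at most $\delta$ makes at least $(1-2\delta)\Lambda$ updates in expectation.
\end{theorem}

\begin{proof}
For $S\subseteq\A^t$, let $\pi(S)$ be the probability that the method computes a prefix in $S$. Form two new instances by setting $s_i$ to $0$, respectively $1$, on all runs through $S$. Their values of $\E R_i$ differ by $P_i(S)$. With a common seed, the method behaves identically on all three instances until it computes a prefix in $S$. So the two values of $\E\hat R_i$ differ by at most $\pi(S)$, and
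\begin{equation}
\label{eq:visit}
\pi(S)\ge P_i(S)-2\varepsilon_i .
\end{equation}
Partition $\A^t$ into $S_1,\ldots,S_k$ according to a fold that maximizes $P_i(w)$. The expected number of computed prefixes of length $t$ is at least $\sum_i\pi(S_i)\ge\Lambda_t-2\delta\ge(1-2\delta)\Lambda_t$. Sum over $t$.
\end{proof}

For $k^{-O(1)}\le\delta\le1/4$, \bcv is thus within $O(\log^2k)$ of the best method on every schedule, even one designed for that schedule. No smaller bound in terms of $\Lambda$ is possible.

\begin{theorem}
\label{thm:gap}
For infinitely many $k$, there is a schedule on which every black-box method with total bias at most $1/4$ makes at least $\Lambda(\log_2k)^2/512$ updates in expectation.
\end{theorem}

\begin{proof}
We adapt the construction of~\cite{HKKSW}. Let $J$ be large, $k=16^J$ and $d=J^4$. In the complete $d$-ary tree of depth $J$, declare each edge open for each fold independently with probability $1/2$. Fold $i$ walks down from the root, choosing uniformly among its open edges. The edge at depth $l\in\{1,\ldots,J\}$ is emitted as a symbol $2^{J-l}$ times.

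By Hoeffding's inequality, a given internal vertex has fewer than $\frac d2(1-\frac1{2J})$ open edges for a given fold with probability at most $e^{-J^2/8}$. There are $e^{O(J\log J)}$ such pairs, so with probability tending to one this never happens. Then each fold reaches each vertex of depth $l$ with probability at most $2(2/d)^l$, and
\begin{equation}
\label{eq:gapL}
\Lambda\le\sum_{l=1}^J2^{J-l}d^l\cdot2(2/d)^l=2J\,2^J .
\end{equation}

Fix a union $\tau$ of root-to-leaf paths. Put $c_v=0$ at its leaves and $c_v=\sum_{v'}(1+c_{v'})/2$ elsewhere, summing over the children of $v$ in $\tau$. Computing all the runs of $\tau$ takes $2^Jc_{\rm root}$ updates. Let $e^{-b_v}$ be the probability that a given fold has no open path in $\tau$ from $v$ to a leaf. We show by induction that $b_v\le8c_v/j^2$ when $v$ has height $j\ge1$.

For $j=1$ we have $b_v=(2\ln2)c_v$. For $v$ of height $j+1$, independence gives $b_v=\sum_{v'}\psi(b_{v'})$, where
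\[
\psi(b)=-\ln\frac{1+e^{-b}}2=\frac b2-\ln\cosh\frac b2\le(1-s)\frac b2+s^2\qquad(0\le s\le1).
\]
The inequality holds because $\sup_x(sx-\ln\cosh x)$ is the relative entropy of a Bernoulli$(\frac{1+s}2)$ variable to a fair coin, which is at most their $\chi^2$-divergence $s^2$. Taking $s=1-j^2/(j+1)^2\le2/(j+1)$ yields $\psi(b_{v'})\le4(1+c_{v'})/(j+1)^2$. Summing over $v'$ completes the induction.

Suppose $c_{\rm root}\le J^3/8$. Then each fold independently lacks an open root-to-leaf path in $\tau$ with probability at least $e^{-J}$. All folds have one with probability at most $\exp(-ke^{-J})\le\exp(-5^J)$. Such a $\tau$ has at most $2^JJ^3$ leaves, so there are at most $(d^J+1)^{2^JJ^3}=\exp(o(5^J))$ choices for it. For large $J$, we can therefore fix the open edges so that \eqref{eq:gapL} holds and every $\tau$ containing a possible run of every fold takes more than $2^JJ^3/8\ge\Lambda J^2/16$ updates.

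Apply \eqref{eq:visit} with $S$ the support of $P_i$, for each $i$. With probability at least $1/2$, the method completes a possible run of every fold. Its expected cost is at least $\Lambda J^2/32$, and $J=(\log_2k)/4$.
\end{proof}

\section{Applications}
\label{sec:applications}

The cost of CV is now determined, up to logarithmic factors, by a calculation of $\Lambda$. We carry it out for LOOCV in three settings, and then turn to Steiner trees.

\subsection{Multiple Passes}

Call a schedule \emph{symmetric} if it has the following form. A pattern $c_1,\ldots,c_T\in\{1,\ldots,n-1\}$, with values numbered in order of first appearance, is drawn from a law common to all folds. Independently, the $n-1$ training points are put in uniformly random order. Step $t$ uses the $c_t$th point. This covers sampling with replacement, shuffling once and reshuffling in every pass. Let $D_t=\max_{r\le t}c_r$ be the number of distinct points seen by time $t$.

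For these schedules the logarithms can be avoided by inserting repeated visits into \tcv.

\begin{theorem}
\label{thm:symmetric}
A symmetric schedule has $\Lambda_t=\E[n/(n-D_t)]$, and it admits a $0$-faithful method with at most $2\Lambda$ expected updates.
\end{theorem}

\begin{proof}
If $w$ contains $D<n$ distinct indices, then $P_i(w)$ vanishes for those indices and takes a common value for the other $n-D$. Hence $\max_iP_i(w)=\sum_iP_i(w)/(n-D)$. Summing over $w$ gives the formula.

Take the tree of \tcv, in which a node with $m\ge2$ leaves has children with $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ leaves. Assign the points to the leaves uniformly at random. Fold $i$ orders its training points by walking from the root to its own leaf and listing, at each node entered, the leaves of that node's sibling. Given the position of $i$, this order is uniformly random. Draw one pattern and use it in all folds. Every fold then has exactly the right law.

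Put $u=n-D_t$. The nodes with at most $u$ leaves whose parents have more than $u$ leaves partition the folds. Folds below one such node agree on the first $D_t$ points of their orders, and so share their first $t$ updates. Each such node has at least $\lfloor(u+1)/2\rfloor\ge u/2$ leaves. Step $t$ therefore takes at most $2n/(n-D_t)$ updates.
\end{proof}

For $p$ passes with replacement, $T=p(n-1)$. There are $n^t$ prefixes of length $t$, each of probability at most $(n-1)^{-t}$. Together with Jensen's inequality, this gives
\[
\frac{n}{1+(n-1)e^{-t/(n-1)}}\le\Lambda_t\le\Big(\frac n{n-1}\Big)^t .
\]
So $\Lambda\le n(e^p-1)$, with asymptotic equality for fixed $p$. The optimal cost of LOOCV is asymptotically between $(e^p-1)/p$ and $2(e^p-1)/p$ training runs. For three passes, about $13$ runs suffice however large $n$ is.

For $p$ shuffled passes, $D_t=\min(t,n-1)$ and $\Lambda=nH_{n-1}+(p-1)n(n-1)$. After the first pass the folds have disjoint supports. By \eqref{eq:visit}, even a bias of $1/4$ in every fold leaves a cost of at least $(p-1)n(n-1)/2$. The multi-pass question of~\cite{JGS} thus has opposite answers for the two usual ways of sampling.

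\subsection{Adaptive Sampling}

Suppose that the current model gives each point a priority in $[1,\gamma]$, where $\gamma>1$, and that the next point is drawn from the eligible training points in proportion to priority. Importance sampling and curricula with clipped weights have this form. The order now depends on the models, so the tree cannot be laid out in advance.

\begin{corollary}
For one pass without replacement, $\Lambda\le\frac\gamma{\gamma-1}n^{2-1/\gamma}$. For $p$ passes with replacement, $\Lambda\le Te^{\gamma p}$. LOOCV is $\delta$-faithfully computable with $O(\log n\log(n/\delta))$ times as many expected updates.
\end{corollary}

\begin{proof}
Let $P_0$ be the schedule with no point held out. If $m$ points, including $i$, are eligible under $P_0$, then holding out $i$ multiplies the probability of any symbol by at most $1+\gamma/(m-1)\le(m/(m-1))^\gamma$. With replacement $m=n$, so $\Lambda_t\le e^{\gamma t/(n-1)}$. Without replacement the product telescopes to $P_i(w)\le(n/(n-t))^\gamma P_0(w)$ for $|w|=t$. Hence
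\[
\Lambda\le\int_0^\infty\min\{n,(n/u)^\gamma\}\,du=\frac\gamma{\gamma-1}n^{2-1/\gamma}.
\]
Now apply Theorems~\ref{thm:faithful} and~\ref{thm:time}.
\end{proof}

\subsection{Noisy Gradient Methods}

Fix any minibatches $I_1,\ldots,I_T$. In fold $i$, let the symbol of step $t$ be
\[
\sum_{j\in I_t\setminus\{i\}}g(f_w,z_j)+\sigma_t\xi_t,
\]
rounded to an arbitrarily fine grid. Here $\|g\|\le1$ and the $\xi_t$ are independent standard Gaussian vectors. The map $g$ may be the clipped gradient of any loss, and the optimizer that consumes the symbols is arbitrary. Put $\mu^2=\max_i\sum_{t:\,i\in I_t}\sigma_t^{-2}$. For $p$ shuffled passes with constant noise, $\mu^2=p/\sigma^2$.

\begin{corollary}
In this setting $\Lambda\le T\exp(\mu\sqrt{2\ln n})$. If $\mu=o(\sqrt{\log n})$, then \bcv$(1/n)$ uses the updates of $n^{o(1)}$ training runs in expectation.
\end{corollary}

\begin{proof}
Let $P_0$ be the schedule with no point held out, and let $\lambda>1$. Under $P_0$, the likelihood ratio of the unrounded step $t$ has conditional $\lambda$th moment at most $\exp(\lambda(\lambda-1)\I{i\in I_t}/(2\sigma_t^2))$. By Jensen's inequality, rounding does not increase this moment. Multiplying over the steps,
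\[
\Lambda_t=\E_0\max_i\frac{P_i(X_t)}{P_0(X_t)}\le\Big(n\,e^{\lambda(\lambda-1)\mu^2/2}\Big)^{1/\lambda}.
\]
Take $\lambda=1+\sqrt{2\ln n}/\mu$ and apply Theorem~\ref{thm:time}.
\end{proof}

When $\mu$ is known, rejection sampling of complete runs has a similar worst-case bound. \bcv does not need $\mu$, and its cost follows the actual $\Lambda$, which reflects the gradients met during training.

\subsection{Group Steiner Trees}

In the group Steiner problem on a rooted tree with edge costs $c_e\ge0$, we seek the cheapest subtree that connects the root to some vertex of each of $k$ given groups. The standard linear relaxation minimizes $\sum_ec_ex_e$ over capacities $x$ that support, separately for each group, a unit flow from the root to that group.

The best earlier polynomial-time ratio that we know for arbitrary trees is $O(\log m\log k)$, with $m$ the largest group size~\cite{GKR}. A ratio of $O(\log^2k)$ was known for hierarchically well-separated trees~\cite{HKKSW}, and in quasi-polynomial time~\cite{CP}. The relaxation has integrality gap $\Omega(\log^2k)$ on trees~\cite{HKKSW}, which the next result matches.

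\begin{corollary}
On every tree, a randomized algorithm with polynomial expected running time finds, with probability at least $1/2$, a group Steiner tree whose cost is $O(\log^2k)$ times the value of the relaxation.
\end{corollary}

\begin{proof}
Solve the relaxation and decompose the flow of group $i$ into a distribution $P_i$ on paths from the root to the group. Regard edges as symbols, and pad the paths to a common length with a dummy symbol. A prefix $w$ ending in edge $e$ has $\max_iP_i(w)\le x_e$.

Run \bcv$(1/4)$ and return the edges visited. The expected time is polynomial, since $\Lambda\le kT$. By Theorem~\ref{thm:faithful}, all groups are reached with probability at least $3/4$. By Theorem~\ref{thm:time} and Markov's inequality, the cost is at most $16N\sum_ec_ex_e$ with probability at least $3/4$. Finally, $N=O(\log^2k)$.
\end{proof}

\section{Conclusion}

The number of updates needed for black-box cross-validation is governed by how quickly a training run reveals which fold was held out. For every schedule it lies between $\Omega(\Lambda)$ and $O(\Lambda\log^2k)$, both ends are attained, and one algorithm achieves the upper bound with logarithmically many stored models. The logarithmic overhead of \tcv for LOOCV is the special case $\Lambda=nH_{n-1}$.

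The results have limits. They count updates, and the likelihood calculations of \bcv can dominate when updates are cheap. Its constants are large, and we have not tested it experimentally. It also needs $\delta>0$: exact couplings of cost $O(\Lambda\log^2k)$ exist, but we do not know how to generate them during training for a general schedule. The method of Theorem~\ref{thm:symmetric} is exact, needs no likelihoods and loses only a factor of two, so it is the one to use for symmetric schedules.

\end{document}
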